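\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dout}{\Delta_{\mathrm{out}}}
\newcommand{\Din}{\Delta_{\mathrm{in}}}
\newcommand{\Clin}{\mathcal{C}_{\mathrm{lin}}}

\begin{document}

\title{\textbf{Approximate Capacity of the Interference Channel with a Linear Signal Cognitive Relay}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the two-user Gaussian interference channel with a relay that knows both transmit signals, noiselessly and non-causally, and sends a linear function of them. This function may vary with time and have unbounded memory. For all channel matrices, we determine the capacity region to within a gap that depends only on the numbers of antennas. If the sources and receivers have one antenna each, a relay that processes two symbols at a time is optimal among linear relays to within a constant gap. For the symmetric single-antenna channel with unequal direct and cross link exponents, we obtain the generalized degrees of freedom in closed form. In three explicit parameter regions, they are larger than with any memoryless linear relay, and smaller than with a nonlinear relay that does not know the codebooks either.
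\end{abstract}

\section{Introduction}

A relay in an interference network has two uses. It can strengthen a signal at the receiver that wants it, and it can cancel that signal at a receiver that does not. How far it can do both depends on what it knows and on what it can compute.

Cognitive relay models address this by giving the relay its knowledge in advance. Sahin and Erkip \cite{SahErk} distinguish a message cognitive relay, which has the two messages, from a signal cognitive relay, which has only the two transmit signals. Most of the literature concerns the first kind. Inner and outer bounds appear in \cite{Sri,Rini}, and \cite{Dytso} gives a constant gap result for part of the symmetric Gaussian channel.

The interference channel with a signal cognitive relay (IC-SCR) was studied by Chaaban and Sezgin \cite{ChaSez}. Their relay multiplies each signal by a constant and sends the sum. Under this restriction they give the generalized degrees of freedom (GDOF) of the symmetric single-antenna channel. But a relay without codebooks can also vary its gains, filter the signals, or apply any other linear map to the whole block. This raises two questions. What is the best that linear processing can do? Is it as good as knowing the messages?

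Choosing a linear relay with memory is a non-convex problem whose dimension grows with the block length, even for one user \cite{EMZ}. For two users, the converse results we know of concern degrees of freedom (DOF). The closest is that of Issa, Fong and Avestimehr \cite{IFA}. They show that linear relays achieve exactly $4/3$ DOF in the real two-hop interference channel, by alternating the relay gains over time. Linear instantaneous relays are studied in \cite{LTC}. For one fixed linear relay, the IC-SCR is an ordinary vector interference channel, whose capacity is known approximately \cite{ETW,TelTse,KarVar}. Those results do not tell us which relay to choose.

In this paper, we optimize over all linear relays and all codes. We obtain the capacity region to within a constant gap, for any fixed numbers of antennas and all channel matrices. Linearity turns out to matter only because it limits the number of streams that each user can send. The converse rounds each stream to one of a few types, and random spreading achieves the resulting bound.

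With single-antenna sources and receivers, a simpler relay suffices. It switches its gain in time for one user and in frequency for the other. Switching in time for both users can be strictly worse. For example, take the exponents $\alpha<1$ and $\beta=2$ in the symmetric channel of \cite{ChaSez}, where constant gains give one GDOF per user. The best time-varying gains give exactly $6/5$, the best linear relay gives exactly $5/4$, and a nonlinear relay gives at least $3/2$.

Section \ref{Model} describes the model and Section \ref{Main} states the results. Upper bounds are given in Section \ref{Converse} and the matching schemes in Section \ref{Ach}. Section \ref{Conc} concludes.

\section{System Model}
\label{Model}

Throughout, $j\in\{1,2\}$ is a user and $k=3-j$ is the other user. Logarithms are to base two, $x^+=\max\{x,0\}$ and $\log^+x=(\log x)^+$.

Source $j$ has $N_j$ antennas, receiver $j$ has $L_j$ antennas, and the relay has $M$ antennas. We put $N=N_1+N_2$ and $L=\max\{L_1,L_2\}$. In slot $t$, receiver $j$ observes
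\[
Y_j(t)=H_{jj}X_j(t)+H_{jk}X_k(t)+G_jX_r(t)+Z_j(t).
\]
The complex channel matrices are constant and known to all nodes. The noise vectors are independent and $\mathcal{CN}(0,I)$. The two messages are independent and uniform. Transmit powers are absorbed into the matrices, so each of the three transmitters satisfies $\E\|X^n\|^2\le n$ in a block of $n$ slots.

A \emph{linear} relay sends
\begin{equation}
\label{relay}
X_r^n=A_1X_1^n+A_2X_2^n,
\end{equation}
where $A_j$ is any complex $Mn\times N_jn$ matrix, chosen together with the code. Encoders and decoders are arbitrary. Let $\Clin$ be the closure of the set of rate pairs achievable in this way with vanishing average error probability.

When all nodes have one antenna, we call the relay \emph{diagonal} if $A_1$ and $A_2$ are diagonal. This is a memoryless linear relay with time-varying gains. Any pair that is diagonal in a common orthonormal basis, such as two circular convolutions, reduces to this case by a change of basis at all nodes. In \cite{ChaSez}, both matrices are multiples of the identity.

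As in \cite{ChaSezK}, we regard a source and its share of the relay signal as one transmitter. Let $V_j(t)\in\mathbb{C}^{N_j+M}$ stack $X_j(t)$ and $(A_jX_j^n)(t)$. Then
\[
Y_j=D_jV_j+S_kV_k+Z_j,\qquad D_j=[H_{jj}\ \ G_j],\quad S_j=[H_{kj}\ \ G_k].
\]
Matrices defined for one slot act on a block slot by slot. Thus $D_j$ also denotes $D_j\otimes I_n$.

\section{Main Result}
\label{Main}

We first need some notation. The set $\mathcal{T}_j$ of \emph{types} of user $j$ consists of the number $1$ and the eigenvalues of $S_j^HS_j$ that exceed $1$. It has at most $L+1$ elements. For $\tau\ge1$, let $Q_j(\tau)$ be obtained from $S_j^HS_j$ by replacing each eigenvalue $\gamma$ with $\min\{1,\tau/\gamma\}$, read as $1$ if $\gamma=0$. This covariance keeps the interference at or below the level $\tau$ in every direction.

A \emph{loading} is a function $\mu_j:\mathcal{T}_j\to[0,\infty)$ with $\sum_\tau\mu_j(\tau)=N_j$. It counts the streams of each type per slot. The private, desired and interfering signals at receiver $j$ are described by three lists of weighted matrices:
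\begin{align*}
\mathcal{P}_j&=\big\{\big(\mu_j(\tau),\,D_jQ_j(\tau)D_j^H/\tau\big):\tau\in\mathcal{T}_j\big\},\\
\mathcal{D}_j&=\big\{\big(\mu_j(\tau),\,D_jQ_j(\tau)D_j^H\big):\tau\in\mathcal{T}_j\big\},\\
\mathcal{I}_j&=\big\{\big(\mu_k(\tau),\,S_kQ_k(\tau)S_k^H\big):\tau\in\mathcal{T}_k\big\}.
\end{align*}
Unions of lists keep repeated entries. For a list $\mathcal{L}=\{(w_l,C_l)\}$, define the convex program
\begin{equation}
\label{Phi}
\Phi(\mathcal{L})=\inf_{x_l\ge0}\Big\{\log\det\Big(I+\sum_l2^{-x_l}C_l\Big)+\sum_lw_lx_l\Big\}.
\end{equation}

\begin{definition}
\label{defR}
Given two loadings, let
\[
a_j=\Phi(\mathcal{P}_j),\quad b_j=\Phi(\mathcal{D}_j),\quad e_j=\Phi(\mathcal{P}_j\cup\mathcal{I}_j),\quad g_j=\Phi(\mathcal{D}_j\cup\mathcal{I}_j).
\]
The region $\mathcal{R}$ consists of all real pairs $(R_1,R_2)$ for which some loadings give, for $j=1,2$,
\begin{equation}
\label{region}
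\begin{aligned}
R_j&\le b_j, & R_1+R_2&\le a_j+g_k,\\
R_1+R_2&\le e_1+e_2,\qquad & 2R_j+R_k&\le a_j+g_j+e_k.
\end{aligned}
\end{equation}
\end{definition}

Since $\Phi$ is an infimum of affine functions of the weights, $\mathcal{R}$ is convex and closed.

\begin{theorem}
\label{General}
Let $\Dout=N\log(2+2L)+2$ and $\Din=L\log\big(32N(N+M)\big)+N+4$. For all channel matrices:
\begin{itemize}
\item[(a)] If $(R_1,R_2)\in\Clin$, then $(R_1-\Dout,R_2-\Dout)\in\mathcal{R}$.
\item[(b)] If $R_1,R_2\ge0$ and $(R_1+\Din,R_2+\Din)\in\mathcal{R}$, then $(R_1,R_2)\in\Clin$.
\end{itemize}
\end{theorem}

Suppose now that $N_j=L_j=1$ for both users. Each user then has a \emph{zero forcing} type Z, with $\tau=1$, and a \emph{full power} type F, with $\tau=\max\{1,\|S_j\|^2\}$. The two may coincide. A loading is given by the weight $\lambda_j\in[0,1]$ of F, and the $C_l$ are numbers. Let $w(\zeta)$ be the total weight of the entries of $\mathcal{L}$ with $\log C_l>\zeta$, and put
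\begin{equation}
\label{Psi}
\Psi(\mathcal{L})=\int_0^\infty\min\{1,w(\zeta)\}\,d\zeta.
\end{equation}
Equivalently, $\Psi$ adds up the values $\log^+C_l$ over the strongest unit of weight in the list.

\begin{theorem}
\label{Scalar}
Let the sources and receivers have one antenna each, and let $M$ be arbitrary. If $\Phi$ is replaced by $\Psi$ in Definition \ref{defR}, then Theorem \ref{General} holds with $\Dout=9$ and $\Din=5$. The rates in part (b) are achieved by a relay that acts separately on successive pairs of slots.
\end{theorem}

Finally, consider the symmetric channel of \cite{ChaSez}. All nodes have one antenna, and
\[
H_{jj}=\rho^{1/2},\qquad H_{jk}=\rho^{\alpha/2},\qquad G_j=\rho^{\beta/2}.
\]

\begin{definition}
The GDOF of a class of relays is the limit, as $\rho\to\infty$, of its largest achievable sum rate divided by $2\log\rho$.
\end{definition}

The result is stated in terms of
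\begin{gather*}
u=\max\{1,\beta\},\qquad v=\max\{\alpha,\beta\},\qquad p=\beta+\max\{1,\alpha\}-v,\\
q=(u-v)^+,\qquad \kappa=(p-q-|u-v|)^+,\\
\Gamma(\delta)=\max\Big\{p,\ \min\Big\{u,\ v,\ q+\frac v2+\delta\Big\}\Big\}.
\end{gather*}
The values listed in \cite{ChaSez} for constant gains, in nine regions of the $(\alpha,\beta)$ plane, are those of $\Gamma(0)$.

\begin{theorem}
\label{GDOF}
For the symmetric channel with $\alpha,\beta\ge0$ and $\alpha\ne1$:
\begin{itemize}
\item[(i)] The GDOF of linear relays is $\Gamma(\kappa/4)$.
\item[(ii)] The GDOF of diagonal relays is $\Gamma(\eta^*\kappa/4)$. Here $\eta^*=\frac{2v-4q}{\kappa+2v-2q}<1$ if $\kappa>0$ and $p<v$, and $\eta^*=0$ otherwise.
\item[(iii)] A memoryless nonlinear relay that does not know the codebooks achieves at least $\Gamma((p-q)/2)$. So does a message cognitive relay.
\end{itemize}
\end{theorem}

In terms of $\alpha$ and $\beta$, part (i) says that the GDOF of linear relays is
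\[
\begin{cases}
(3-\alpha+\beta)/4 & \text{if } \alpha<1 \text{ and } 1-\alpha<\beta<\alpha-\frac13,\\
(1+\alpha+\beta)/4 & \text{if } \alpha>1 \text{ and } \alpha-1<\beta<\frac{1+\alpha}{3},\\
(2\beta+\max\{1,\alpha\})/4 & \text{if } \beta>\frac32\max\{1,\alpha\},\\
\Gamma(0) & \text{otherwise.}
\end{cases}
\]
In the first three regions, the value in (i) lies strictly between those in (ii) and (iii). Linear processing therefore cannot replace message cognition there.

The schemes behind these statements are the following.
\begin{itemize}
\item Theorem \ref{General}: Each stream is spread randomly over a long block.
\item Theorems \ref{Scalar} and \ref{GDOF}(i): The relay switches between F and Z in time for user 1, and in frequency for user 2.
\item Theorem \ref{GDOF}(ii): The relay switches in time for both users.
\item Theorem \ref{GDOF}(iii): Each source symbol carries two streams, which the relay separates.
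\end{itemize}

\section{Converse to Theorems \ref{General}--\ref{GDOF}}
\label{Converse}

All of our converse statements follow from the next two rate bounds.

\begin{theorem}
\label{RateUB}
Let $(R_1,R_2)$ be achievable with linear relays, and let $\epsilon>0$.
\begin{itemize}
\item[(a)] For some loadings, $(R_1-\Dout-\epsilon,R_2-\Dout-\epsilon)$ satisfies \eqref{region}.
\item[(b)] Suppose that all nodes have one antenna and the relays are diagonal. Then there is a distribution $\pi$ on $\mathcal{T}_1\times\mathcal{T}_2$ such that $(R_1-4-\epsilon,R_2-4-\epsilon)$ satisfies \eqref{region} with each $\Phi(\mathcal{L})$ replaced by $\E_\pi\log(1+\sum C_l)$. The sum runs over the one or two entries of $\mathcal{L}$ whose types are drawn.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{App}.
\end{proof}

Since $\mathcal{R}$ is closed, part (a) proves Theorem \ref{General}(a).

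With single-antenna sources and receivers, the constant $\Dout$ of Theorem \ref{General} is $6$, and each list has at most four entries. Let $\zeta_0$ be the least $\zeta\ge0$ with $w(\zeta)\le1$, and choose $x_l=(\log C_l-\zeta_0)^+$ in \eqref{Phi}. Then $\Psi=\zeta_0+\sum_lw_lx_l$ and $2^{-x_l}C_l\le2^{\zeta_0}$. Hence $\Phi\le\Psi+\log5$, which proves the converse in Theorem \ref{Scalar}.

We now translate the bounds into GDOF. Call $\lim\log^+C/\log\rho$ the \emph{level} of an entry $C$. In the symmetric channel, $D=(\rho^{1/2},\rho^{\beta/2})$ and $S=(\rho^{\alpha/2},\rho^{\beta/2})$ for both users. Type F has $Q=I$. For type Z we have $SQ(1)S^H=1$ and
\[
DQ(1)D^H=\frac{\rho^\beta(\rho^{1/2}-\rho^{\alpha/2})^2}{\|S\|^2}+\frac{|DS^H|^2}{\|S\|^4}.
\]
Since $\alpha\ne1$, the first term has exponent $p$. The second has exponent at most $u-v\le p$. The levels are therefore
\[
\begin{array}{c|ccc}
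 & \text{private} & \text{desired} & \text{interference}\\ \hline
\text{F} & q & u & v\\
\text{Z} & p & p & 0
\end{array}
\]
and $0\le q\le p\le u$.

Let $b$, $e$ and $s$ be the averages over the two users of $b_j$, $e_j$ and $(a_j+g_j)/2$, in units of $\log\rho$. By \eqref{region}, the GDOF is at most the largest possible value of $\min\{b,e,s\}$. When the users are treated symmetrically, equal rates of this value satisfy all of \eqref{region}. If $p\ge v$, then $e\le p$, and type Z alone gives $b=e=s=p$. Also $\Gamma\equiv p$ in this case. So we assume $p<v$ in the rest of this section.

\subsection{Linear Relays}
\label{LinGDOF}

Since $\Psi$ is concave in the weights, we may take $\lambda_1=\lambda_2=\lambda$. Then
\[
b=\lambda u+(1-\lambda)p,\qquad e=\lambda v+(1-\lambda)p.
\]
The function $s(\lambda)$ is affine on $[0,\frac12]$ and on $[\frac12,1]$, with
\[
s(0)=p,\qquad s(\tfrac12)=\frac{u+v+p+q}{4},\qquad s(1)=q+\frac v2.
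\]
Checking the cases $u\ge v$ and $u<v$ gives
\begin{equation}
\label{kappa}
s(\tfrac12)-s(1)=\frac{\min\{u,v\}+p}{2}-s(\tfrac12)=\frac{p-q-|u-v|}{4}.
\end{equation}

On $[0,\frac12]$ the three functions are affine and start at $p$, so their minimum is largest at an endpoint. Consider $[\frac12,1]$. If $\kappa=0$, all three are nondecreasing there, and $\lambda=1$ gives $\min\{u,v,q+v/2\}$. If $\kappa>0$, then $s$ is decreasing there, and by \eqref{kappa} it is the smallest of the three at $\lambda=\frac12$. That point gives $q+v/2+\kappa/4$, which is less than $\min\{u,v\}$. In both cases the maximum over $[0,1]$ is $\Gamma(\kappa/4)$.

\subsection{Diagonal Relays}
\label{DiagGDOF}

By Theorem \ref{RateUB}(b), the vector $(b,e,s)$ is now a convex combination of the rows of
\[
\begin{array}{c|ccc}
\text{types} & b & e & s\\ \hline
\text{ZZ} & p & p & p\\
\text{FF} & u & v & q+v/2\\
\text{FZ or ZF} & (u+p)/2 & (v+q)/2 & (u+v+p+q)/4
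\end{array}
\]
The last row differs from the point $\lambda=\frac12$ above only in $e$, where $q$ has replaced $p$.

The first row is constant, so it is best used alone or not at all. If $\kappa=0$, the second row dominates the third and the bound is $\Gamma(0)$.

Let $\kappa>0$, so that $v>p>2q$. Give weight $\eta$ to the third row and $1-\eta$ to the second. By \eqref{kappa}, $b\ge s$ for every $\eta$. The other two quantities are
\[
e=v-\eta\,\frac{v-q}{2},\qquad s=q+\frac v2+\eta\,\frac\kappa4 .
\]
One decreases, the other increases, and they meet at $\eta^*\in(0,1)$. The bound is therefore $\Gamma(\eta^*\kappa/4)$.

\section{Achievability proof for Theorems \ref{General}--\ref{GDOF}}
\label{Ach}

Every scheme below is a Han--Kobayashi scheme \cite{HanKob}. The schemes differ in the streams that they use.

\subsection{Han--Kobayashi Coding over Streams}

For covariance matrices $K_j$ and $K_j^{p}$ on a block of $n$ slots, define
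\begin{equation}
\label{logdets}
\begin{aligned}
\bar a_j&=\log\det(I+D_jK_j^pD_j^H),\\
\bar b_j&=\log\det(I+D_jK_jD_j^H),\\
\bar e_j&=\log\det(I+D_jK_j^pD_j^H+S_kK_kS_k^H),\\
\bar g_j&=\log\det(I+D_jK_jD_j^H+S_kK_kS_k^H).
\end{aligned}
\end{equation}
A \emph{stream} of user $j$ is a vector $f\in\mathbb{C}^{N_j+M}\otimes\mathbb{C}^n$ together with a type $\tau$. The coordinates of $f$ on the source antennas form its \emph{source part}.

\begin{lemma}
\label{HK}
Give each user a finite, possibly random, family of streams. Put $K_j=\sum ff^H$ and $K_j^p=\sum ff^H/\tau$, summed over the streams of user $j$. Suppose that the source parts of each user's streams are almost surely linearly independent, and that
\begin{equation}
\label{power}
\E\tr K_j\le n/4,\qquad \E\tr(S_jK_j^pS_j^H)\le n/4 .
\end{equation}
Then $\Clin$ contains every nonnegative pair that satisfies \eqref{region} with $a_j$ replaced by $\frac1n\E\bar a_j-\frac12$, and likewise for $b_j,e_j,g_j$. The relay acts separately on successive blocks of $n$ slots.
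\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, finitely many realizations reproduce the means of all the quantities in \eqref{logdets} and \eqref{power}. We use the realization as a time-sharing variable and treat a block as one channel use.

Let $V_j=\sum f\,(\xi^c+\xi^p)$, where each stream has independent Gaussian symbols $\xi^c$ and $\xi^p$ of variances $1-1/\tau$ and $1/\tau$. By linear independence, each sum $\xi^c+\xi^p$ is a linear function of the source's block. So the relay can form its share of $V_j$ as in \eqref{relay}. Each $V_j$ has power at most $1/4$ per slot, so the triangle inequality gives the relay's power constraint.

Let $U_j$ collect the symbols $\xi^c$ of user $j$. In the form given in \cite{CMGE}, the Han--Kobayashi region is \eqref{region} with $a_j,b_j,e_j,g_j$ replaced by
\[
I(V_j;Y_j|U_1,U_2),\quad I(V_j;Y_j|U_k),\quad I(V_j,U_k;Y_j|U_j),\quad I(V_j,U_k;Y_j),
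\]
all conditioned on the time-sharing variable. For each realization, these are at least the corresponding terms of \eqref{logdets} minus $\log\det(I+S_kK_k^pS_k^H)$. By \eqref{power}, the mean of this loss is at most $\frac n4\log\mathrm{e}<\frac n2$.
\end{proof}

\subsection{Random Spreading (Theorem \ref{General})}

The next lemma is related to the capacity formulas for randomly spread CDMA \cite{VerSha,HanTse}. We give a direct proof. It uses an estimate of Barvinok \cite{Bar} and an identity of Marcus, Spielman and Srivastava \cite{MSS}. Convex programs similar to \eqref{Phi} are used in \cite{GurSam} to approximate mixed discriminants.

\begin{lemma}
\label{Spread}
Let $\mathcal{L}=\{(w_l,C_l)\}_{l=1}^J$ with $w_l\ge0$ and $C_l\succeq0$. For each $l$, take $n_l=\lfloor nw_l\rfloor$ vectors $y\sim\mathcal{CN}(0,C_l\otimes I_n/n)$, all independent. Then
\[
\liminf_{n\to\infty}\frac1n\E\log\det\Big(I+\sum yy^H\Big)\ge\Phi(\mathcal{L})-\sum_lw_l-J\log\mathrm{e}.
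\]
\end{lemma}

\begin{proof}
Deleting entries of weight zero does not change $\Phi$, so assume that all $w_l>0$. Write $\Theta=\det(I+\sum yy^H)$.

\emph{Step 1: exchanging the logarithm and the mean.} As a function of any one vector $y$, $\Theta$ has the form $c+y^HWy$ with $c>0$ and $W\succeq0$. This remains true after averaging over any of the other vectors. For Gaussian $y$, such a form is distributed as $c+\sum_ic_iE_i$, where $c_i\ge0$ and the $E_i$ are unit exponentials. Since $\E\log E_i>-1$, concavity of the logarithm gives
\[
\E\log\Big(c+\sum c_iE_i\Big)\ge\log\Big(c+\sum c_i\Big)-1 .
\]
Averaging over the vectors one at a time, we get $\E\log\Theta\ge\log\E\Theta-n\sum_lw_l$.

\emph{Step 2: computing the mean.} Let $P(z)=\det(I+\sum_lz_lC_l)$. By the Cauchy--Binet formula, this polynomial has nonnegative coefficients, and $P(0)=1$. The rank-one update formula gives
\[
\E\det(B+yy^H)=(1+\partial_z)\det(B+z\,\E yy^H)\big|_{z=0}
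\]
for any fixed $B$. Apply this to each vector in turn. Writing $[z^m]$ for the coefficient of $\prod_lz_l^{m_l}$, we obtain
\begin{align*}
\E\Theta&=\prod_l(1+\partial_{z_l})^{n_l}\,P(z/n)^n\Big|_{z=0}\\
&=\sum_{m:\,m_l\le n_l}\big([z^m]P^n\big)\prod_l\binom{n_l}{m_l}\frac{m_l!}{n^{m_l}}
\ \ge\ \mathrm{e}^{-Jn}\sum_{m:\,m_l\le n_l}[z^m]P^n,
\end{align*}
where the last step uses $n^{m_l}/m_l!\le\mathrm{e}^n$.

\emph{Step 3: bounding the sum of coefficients.} Since all $w_l>0$, the infimum in \eqref{Phi} is attained at some $x$. Put $\hat z_l=2^{-x_l}$. Define a distribution on exponent vectors by giving $m$ the probability $([z^m]P)\,\hat z^m/P(\hat z)$. The optimality conditions for $x$ say that $\E m_l\le w_l$, with equality if $x_l>0$.

Fix $0<\epsilon<\frac12$, and let $\nu$ be the sum of $n'=\lfloor(1-\epsilon)n\rfloor$ independent samples from this distribution. With probability tending to one,
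\[
\nu_l\le n_l\ \text{ for all } l,\qquad \sum_lx_l\nu_l\ge(1-2\epsilon)n\sum_lx_lw_l .
\]
Moreover,
\[
[z^m]P^n\ge[z^m]P^{n'}=\Pr(\nu=m)\,P(\hat z)^{n'}\,2^{\sum_lx_lm_l}.
\]
The sum of coefficients in Step 2 is thus at least $(1-o(1))2^{(1-2\epsilon)n\Phi(\mathcal{L})}$. Combining the three steps and letting $\epsilon\to0$ proves the lemma.
\end{proof}

Now fix the loadings and let $c=4N(N+M)$. For each $\tau\in\mathcal{T}_j$, user $j$ takes $\lfloor n\mu_j(\tau)\rfloor$ independent streams of type $\tau$, with
\[
f\sim\mathcal{CN}\big(0,\,Q_j(\tau)\otimes I_n/(cn)\big).
\]
There are at most $nN_j$ streams and $Q_j(\tau)\succ0$, so the source parts are almost surely linearly independent. The eigenvalues of $Q_j(\tau)$ and of $S_j^HS_jQ_j(\tau)/\tau$ are at most one. Both means in \eqref{power} are therefore at most $nN_j(N_j+M)/c\le n/4$.

Each term of \eqref{logdets} now has the form treated in Lemma \ref{Spread}. Its list is the one in Definition \ref{defR}, with every matrix divided by $c$. This division lowers $\Phi$ by at most $L\log c$. Each list has at most $2L+2$ entries and total weight at most $N$. Together with Lemma \ref{HK}, the loss in each term is at most
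\[
L\log c+N+(2L+2)\log\mathrm{e}+\tfrac12+o(1),
\]
which is less than $\Din$ for large $n$. This proves Theorem \ref{General}(b).

\subsection{Switching in Time and Frequency (Theorems \ref{Scalar} and \ref{GDOF}(i))}
\label{TwoSlot}

Let $N_j=L_j=1$. We first choose one beam for each user and type. For any two unit vectors, there is a unit vector whose inner product with each has squared modulus at least $\frac12$: align their phases and take the bisector. Apply this to the directions of $(D_jQ^{1/2})^H$ and $(S_jQ^{1/2})^H$, where $Q=Q_j(\tau)$. A zero vector imposes no condition. After a small perturbation, we obtain a unit vector $x$ such that the beam $\phi=\frac12Q^{1/2}x$ has a nonzero source coordinate and
\[
|D_j\phi|^2\ge\frac{D_jQD_j^H}{12},\qquad |S_j\phi|^2\ge\frac{S_jQS_j^H}{12}.
\]
Also $\|\phi\|^2\le\frac14$ and $|S_j\phi|^2\le\tau/4$.

Take $n=2$ and assign the signatures
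\[
\text{user 1: } (1,0),\ (0,1);\qquad \text{user 2: } \tfrac1{\sqrt2}(1,1),\ \tfrac1{\sqrt2}(1,-1).
\]
Each user sends two streams, each of them a beam tensored with one of its signatures. For $\lambda_j\in\{0,\frac12,1\}$, user $j$ gives type F to $2\lambda_j$ of its streams and type Z to the rest. The conditions of Lemma \ref{HK} hold.

For vectors $y_i\in\mathbb{C}^2$,
\[
\det\Big(I+\sum_iy_iy_i^H\Big)=1+\sum_i\|y_i\|^2+\sum_{i<i'}|\det[y_i\ \ y_{i'}]|^2 .
\]
Any two of the four signatures have a determinant of squared modulus at least $\frac12$. Hence each term of \eqref{logdets} is at least the sum of the two largest values of $\log^+C_l$ among its streams, minus $\log(2\cdot12^2)$. That sum equals $2\Psi$. The loss per slot, including the loss in Lemma \ref{HK}, is at most $\frac12\log288+\frac12<5$.

It remains to treat general $(\lambda_1,\lambda_2)$. The two diagonals cut the unit square into four triangles. On each triangle, the sum of any subset of the weights $\lambda_1,1-\lambda_1,\lambda_2,1-\lambda_2$ is either always at most one or always at least one. By \eqref{Psi}, all eight values of $\Psi$ are affine on each triangle. The vertices of the triangles are covered above. Choosing a vertex at random, with mean $(\lambda_1,\lambda_2)$, therefore gives all eight terms at once.

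This proves Theorem \ref{Scalar}. With the calculation in Section \ref{LinGDOF}, it also proves Theorem \ref{GDOF}(i).

\subsection{Switching in Time Only (Theorem \ref{GDOF}(ii))}

Take $n=1$ and one stream per user, with the beams of Section \ref{TwoSlot}. Draw the pair of types from a symmetric distribution. The relay in Lemma \ref{HK} is then diagonal. The level of each term of \eqref{logdets} is the highest level among its streams. So every convex combination of the rows in Section \ref{DiagGDOF} is attained, and the bound derived there is tight. Coding jointly over such alternating configurations is the idea of \cite{IFA}.

\subsection{Nonlinear Relaying (Theorem \ref{GDOF}(iii))}

Take $n=1$, and let each user send both of its beams, scaled by $1/\sqrt2$. The source parts are now dependent. A message cognitive relay knows all stream symbols, so the proof of Lemma \ref{HK} still applies to it. This is the usual scheme for the interference channel with two-antenna transmitters \cite{TelTse,KarVar}. The four terms of \eqref{logdets} have levels $p$, $u$, $\max\{p,v\}$ and $\max\{u,v\}=q+v$. The GDOF achieved is
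\[
\min\Big\{u,\ \max\{p,v\},\ \frac{p+q+v}{2}\Big\}=\Gamma\Big(\frac{p-q}{2}\Big).
\]

To do without the messages, fix $\rho$. Replace each Gaussian symbol by a finite-valued symbol of no larger power that is close to it in mean square. Each mutual information in the proof of Lemma \ref{HK} is a difference of entropies of signals in Gaussian noise. Such entropies are continuous under mean-square convergence \cite{PolWu}, so the rates change arbitrarily little.

The source symbol is now a linear combination of two finite-valued stream symbols. It determines both of them, except for finitely many ratios of the two coefficients. We avoid these ratios by shrinking one beam slightly. The relay's share of $V_j(t)$ is then a fixed function of $X_j(t)$. This function depends on the constellations but not on the codebooks.

\section{Conclusion}
\label{Conc}

The capacity region of the two-user IC-SCR with an arbitrary linear relay was determined to within a gap that depends only on the numbers of antennas. With single-antenna sources and receivers, blocks of two symbols suffice for a constant gap. In three regions of the symmetric channel, memoryless linear relays lose GDOF against this scheme, and every linear relay loses GDOF against a nonlinear one.

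We have assumed that the relay knows the signals exactly, and for nonlinear relays we have given only a lower bound. If a linear relay observes noisy signals, the forwarded noise enters the rate expressions with a negative sign, and our converse need not be tight. Finding the best linear relay in that case is a natural next problem.

\appendix
\section{Proof of Theorem \ref{RateUB}}
\label{App}

Fix a code of length $n$, and let $K_j$ be the covariance matrix of the block $V_j=V_j^n$. The two users' signals are independent, so the variances of their shares of the relay signal add. Also, $V_j$ is a linear function of $X_j^n$. Hence
\begin{equation}
\label{budget}
\tr K_1+\tr K_2\le3n,\qquad \operatorname{rank}K_j\le nN_j .
\end{equation}

\subsection{The Genie Bound}

This step is the argument of \cite{ETW,TelTse}, applied to the whole block. Let $T_j=S_jV_j+Z_j'$, where $Z_j'$ is new independent $\mathcal{CN}(0,I)$ noise. Put $\iota_j=I(V_j;T_j)=I(V_j;Y_k|V_k)$. By Fano's inequality, $n(R_j-\epsilon)$ is at most each of the following when $n$ is large and the error probability is small:
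\begin{align}
&I(V_j;Y_j|V_k),\label{f0}\\
&I(V_j;Y_j,T_j|V_k)=I(V_j;Y_j|V_k,T_j)+\iota_j,\label{f1}\\
&I(V_j;Y_j,T_j)=I(V_1,V_2;Y_j|T_j)+\iota_j-\iota_k,\label{f2}\\
&I(V_j;Y_j)=I(V_1,V_2;Y_j)-\iota_k.\label{f3}
\end{align}
The best affine estimate of $V_j$ from $T_j$ has error covariance
\[
K_j^p=K_j-K_jS_j^H(I+S_jK_jS_j^H)^{-1}S_jK_j .
\]
Use these $K_j$ and $K_j^p$ in \eqref{logdets}. Circularly symmetric Gaussian vectors maximize entropy for a given covariance. So \eqref{f0} is at most $\bar b_j$, and the first terms on the right of \eqref{f1}, \eqref{f2} and \eqref{f3} are at most $\bar a_j$, $\bar e_j$ and $\bar g_j$.

The terms $\iota_1$ and $\iota_2$ cancel in each of the following sums:
\begin{itemize}
\item \eqref{f1} for user $j$ and \eqref{f3} for user $k$;
\item \eqref{f2} for both users;
\item \eqref{f1} and \eqref{f3} for user $j$, and \eqref{f2} for user $k$.
\end{itemize}
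Thus $(R_1-\epsilon,R_2-\epsilon)$ satisfies \eqref{region} with the terms \eqref{logdets} divided by $n$. It remains to bound these eight terms.

\subsection{Rounding a Stream to the Types}

In the next lemma, it is essential that $\theta$ does not depend on $W$. This lets one pair of loadings serve all eight terms.

\begin{lemma}
\label{Round}
For every $f\in\mathbb{C}^{N_j+M}\otimes\mathbb{C}^n$, there is a distribution $\theta$ on $\mathcal{T}_j$ such that, for every $W\succeq0$ of size $N_j+M$,
\begin{align*}
\log(1+f^HWf)&\le\sum_\tau\theta(\tau)\log\big(1+\tr WQ_j(\tau)\big)+1+\log^+\|f\|^2,\\
\log\Big(1+\frac{f^HWf}{1+\|S_jf\|^2}\Big)&\le\sum_\tau\theta(\tau)\log\Big(1+\frac{\tr WQ_j(\tau)}{\tau}\Big)+1+\log^+\|f\|^2 .
\end{align*}
The traces are taken over a single slot.
\end{lemma}

\begin{proof}
If $\|f\|>1$, replacing $f$ by $f/\|f\|$ lowers either left side by at most $\log\|f\|^2$. So assume $\|f\|\le1$. Then $\sigma=\max\{1,\|S_jf\|^2\}$ lies between $1$ and the largest type.

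Write $Q=Q_j(\sigma)$. Since $Q^{-1}\preceq I+S_j^HS_j/\sigma$, we have $f^HQ^{-1}f\le2$. Tensoring with $I_n$ does not change an operator norm, so
\[
f^HWf\le2\,\|Q^{1/2}WQ^{1/2}\|\le2\tr WQ .
\]
Together with $1+\|S_jf\|^2\ge\sigma$, this gives both inequalities with $\theta$ a point mass at $\sigma$.

If $\sigma$ is not a type, let $\tau<\sigma<\tau'$ be the adjacent types. No eigenvalue of $S_j^HS_j$ lies strictly between them. So on $[\tau,\tau']$ we can write $Q_j(\sigma)=Q'+\sigma Q''$ with fixed $Q',Q''\succeq0$. The two logarithms on the right then have the forms $\log(c+c'\sigma)$ and $\log(c+c'/\sigma)$, with $c>0$ and $c'\ge0$. Both are convex in $\log\sigma$. Take the distribution $\theta$ on $\{\tau,\tau'\}$ under which the logarithm has mean $\log\sigma$, and apply Jensen's inequality.
\end{proof}

\subsection{The Bound for Linear Relays}

By \eqref{budget}, we can write $K_j=F_jF_j^H$, where $F_j$ has $nN_j$ columns. Multiply $F_j$ on the right by a unitary matrix so that $F_j^HS_j^HS_jF_j$ is diagonal. Since $K_j^p=F_j(I+F_j^HS_j^HS_jF_j)^{-1}F_j^H$, the columns $f$ of $F_j$ then satisfy
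\[
K_j=\sum_fff^H,\qquad K_j^p=\sum_f\frac{ff^H}{1+\|S_jf\|^2}.
\]
Let $\theta_f$ be given by Lemma \ref{Round}, and put $\mu_j=\frac1n\sum_f\theta_f$. This is a loading.

Take any term of \eqref{logdets}, and let $\mathcal{L}=\{(w_l,C_l)\}$ be its list in Definition \ref{defR}. The term equals $\log\det(I+\sum yy^H)$. Each $y$ comes from one column $f$, and has one of the forms
\[
D_jf,\qquad \frac{D_jf}{\sqrt{1+\|S_jf\|^2}},\qquad S_kf .
\]
Fix any $x_l\ge0$ and let $\Omega=I+\sum_l2^{-x_l}C_l$. Then
\begin{align*}
&\log\det\Big(I+\sum yy^H\Big)\\
&\quad\stackrel{(a)}{\le}\log\det\Big(\Omega\otimes I_n+\sum yy^H\Big)\\
&\quad\stackrel{(b)}{\le}n\log\det\Omega+\sum_y\log(1+y^H\Omega^{-1}y)\\
&\quad\stackrel{(c)}{\le}n\log\det\Omega+n\sum_lw_l\log(1+\tr\Omega^{-1}C_l)+nN+2n\\
&\quad\stackrel{(d)}{\le}n\Big(\log\det\Omega+\sum_lw_lx_l+N\log(2+2L)+2\Big).
\end{align*}
The steps are justified as follows.
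\begin{itemize}
\item[(a)] We have $\Omega\succeq I$.
\item[(b)] Factor out $\det(\Omega\otimes I_n)$. What remains is the determinant of the identity plus the Gram matrix of the vectors $\Omega^{-1/2}y$. Apply Hadamard's inequality to it.
\item[(c)] Apply Lemma \ref{Round} with $W=D_j^H\Omega^{-1}D_j$ or $W=S_k^H\Omega^{-1}S_k$. There are at most $nN$ columns, and $\sum\log^+\|f\|^2\le\frac23\sum\|f\|^2\le2n$ by \eqref{budget}.
\item[(d)] Since $C_l\preceq2^{x_l}\Omega$, we have $1+\tr\Omega^{-1}C_l\le(1+L)2^{x_l}$. Also $\sum_lw_l\le N$.
\end{itemize}
Taking the infimum over $x$ bounds the term by $n(\Phi(\mathcal{L})+\Dout)$. This proves part (a).

\subsection{The Bound for Diagonal Relays}

For a diagonal relay, $V_j(t)$ is a fixed unit vector $f_{j,t}\in\mathbb{C}^2$ times a scalar random variable. Let $\omega_{j,t}$ be the variance of this scalar. By \eqref{budget} and Jensen's inequality,
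\[
\sum_t\log(1+\omega_{1,t}+\omega_{2,t})\le2n .
\]
The $t$th diagonal entry of $D_jK_j^pD_j^H$ is the error variance of the best affine estimate of $D_jV_j(t)$ from $T_j$. An estimate from slot $t$ alone cannot be better. So this entry is at most
\[
\frac{\omega_{j,t}|D_jf_{j,t}|^2}{1+\omega_{j,t}|S_jf_{j,t}|^2}\le(1+\omega_{j,t})\,\frac{|D_jf_{j,t}|^2}{1+|S_jf_{j,t}|^2}.
\]
Hadamard's inequality, now applied across the $n$ slots, gives
\[
\bar e_j\le\sum_t\log\Big(1+\frac{|D_jf_{j,t}|^2}{1+|S_jf_{j,t}|^2}+|S_kf_{k,t}|^2\Big)+2n,
\]
and the corresponding bounds for $\bar a_j$, $\bar b_j$ and $\bar g_j$.

In each slot, apply Lemma \ref{Round} to one user's vector and then to the other's. The identity
\[
\log(1+c+c')=\log(1+c')+\log\Big(1+\frac{c}{1+c'}\Big)
\]
shows that the other user's contribution only rescales $W$. Each application costs one bit. Let $\theta_{j,t}$ be the distribution that the lemma assigns to $f_{j,t}$, and put
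\[
\pi=\frac1n\sum_t\theta_{1,t}\times\theta_{2,t}.
\]
Each term of \eqref{logdets} is then at most $n\big(\E_\pi\log(1+\sum C_l)+4\big)$. This proves part (b). \qed

\begin{thebibliography}{99}

\bibitem{SahErk} O. Sahin, E. Erkip, \emph{``Cognitive relaying with one-sided interference''}, Proc. Asilomar Conference on Signals, Systems and Computers, 2008.

\bibitem{Sri} S. Sridharan, S. Vishwanath, S. A. Jafar, S. Shamai, \emph{``On the capacity of cognitive relay assisted Gaussian interference channel''}, Proc. IEEE ISIT, 2008.

\bibitem{Rini} S. Rini, D. Tuninetti, N. Devroye, A. Goldsmith, \emph{``On the capacity of the interference channel with a cognitive relay''}, arXiv:1107.4600.

\bibitem{Dytso} A. Dytso, S. Rini, N. Devroye, D. Tuninetti, \emph{``On the capacity region of the two-user interference channel with a cognitive relay''}, arXiv:1409.2370.

\bibitem{ChaSez} A. Chaaban, A. Sezgin, \emph{``Generalized degrees of freedom of the interference channel with a signal cognitive relay''}, arXiv:1001.1896.

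\bibitem{EMZ} A. El Gamal, M. Mohseni, S. Zahedi, \emph{``Bounds on capacity and minimum energy-per-bit for AWGN relay channels''}, IEEE Trans. Inform. Theory, vol. 52, no. 4, 2006.

\bibitem{IFA} I. Issa, S. L. Fong, A. S. Avestimehr, \emph{``Two-hop interference channels: Impact of linear schemes''}, arXiv:1309.0898.

\bibitem{LTC} T. Liu, D. Tuninetti, S.-Y. Chung, \emph{``On the DoF region of the two-user interference channel with an instantaneous relay''}, arXiv:1506.06558.

\bibitem{ETW} R. H. Etkin, D. N. C. Tse, H. Wang, \emph{``Gaussian interference channel capacity to within one bit''}, IEEE Trans. Inform. Theory, vol. 54, no. 12, 2008.

\bibitem{TelTse} E. Telatar, D. Tse, \emph{``Bounds on the capacity region of a class of interference channels''}, Proc. IEEE ISIT, 2007.

\bibitem{KarVar} S. Karmakar, M. K. Varanasi, \emph{``The capacity region of the MIMO interference channel and its reciprocity to within a constant gap''}, IEEE Trans. Inform. Theory, vol. 59, no. 8, 2013.

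\bibitem{ChaSezK} A. Chaaban, A. Sezgin, \emph{``The DoF of the $K$-user interference channel with a cognitive relay''}, arXiv:1207.0337.

\bibitem{HanKob} T. S. Han, K. Kobayashi, \emph{``A new achievable rate region for the interference channel''}, IEEE Trans. Inform. Theory, vol. 27, no. 1, 1981.

\bibitem{CMGE} H.-F. Chong, M. Motani, H. K. Garg, H. El Gamal, \emph{``On the Han--Kobayashi region for the interference channel''}, IEEE Trans. Inform. Theory, vol. 54, no. 7, 2008.

\bibitem{VerSha} S. Verd\'u, S. Shamai, \emph{``Spectral efficiency of CDMA with random spreading''}, IEEE Trans. Inform. Theory, vol. 45, no. 2, 1999.

\bibitem{HanTse} S. V. Hanly, D. N. C. Tse, \emph{``Resource pooling and effective bandwidths in CDMA networks with multiuser receivers and spatial diversity''}, IEEE Trans. Inform. Theory, vol. 47, no. 4, 2001.

\bibitem{Bar} A. Barvinok, \emph{``Polynomial time algorithms to approximate permanents and mixed discriminants within a simply exponential factor''}, Random Structures and Algorithms, vol. 14, 1999.

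\bibitem{MSS} A. W. Marcus, D. A. Spielman, N. Srivastava, \emph{``Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem''}, Annals of Mathematics, vol. 182, 2015.

\bibitem{GurSam} L. Gurvits, A. Samorodnitsky, \emph{``A deterministic algorithm for approximating the mixed discriminant and mixed volume, and a combinatorial corollary''}, Discrete and Computational Geometry, vol. 27, 2002.

\bibitem{PolWu} Y. Polyanskiy, Y. Wu, \emph{``Wasserstein continuity of entropy and outer bounds for interference channels''}, IEEE Trans. Inform. Theory, vol. 62, no. 7, 2016.

\end{thebibliography}
\end{document}
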